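# Two Options Suffice: Optimal Budget-Feasible Procurement Beyond Clock Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A truthful procurement mechanism shows each seller a menu computed from the other sellers' bids. With divisible items the menu may be arbitrarily long, while with indivisible items it is a take-it-or-leave-it price. We ask how much the longer menus are worth to a buyer with a hard budget. In regular Bayesian markets with $n$ sellers, where the optimal value is $\Theta(n)$, they are worth at most $O(n^{-1+\varepsilon})$, a vanishing fraction of one item. We prove this with Clock-and-Count, a deterministic two-option mechanism that runs in near-linear time. It is truthful and budget feasible at every bid profile, and a hat-guessing rule lets it spend the budget exactly with probability $1-O(n^{-2})$. For identical sellers we obtain the optimal value in closed form up to $o(1)$. We also show that when values are bounded away from zero, every descending clock auction falls short by a constant. The synchronous clock, previously regarded as optimal for identical sellers, is already beaten with three sellers and uniform costs.

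## 1 Introduction

A buyer who procures from strategic sellers must often keep total payments within a fixed budget, whatever the bids are [2]. Given a prior on costs, the optimal mechanism is well understood if the budget need only hold in expectation: it posts prices [3, 5]. A hard budget couples the sellers' payments at every bid profile, and much less is known about the optimum.

Chen et al. [1] search for this optimum with BFMNet, a network that generates each seller's menu from the other bids. They train it with many options per seller for divisible items and with two options for indivisible items. Their tables contain a pattern that they do not discuss. With ten sellers and additive values, divisibility raises the non-strategic optimum from 4.0870 to 4.2190. Yet the learned truthful mechanism obtains 2.9684 without divisibility and 2.9534 with it. The two versions remain almost tied up to 35 sellers.

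This could be an artifact of training, so we ask about the optimal mechanisms themselves. *How much better is the best truthful mechanism with arbitrary menus than the best one with two options?*

The natural guess is a constant fraction of an item. A descending clock stops when the remaining sellers become affordable, and the last exit often overshoots and leaves money unspent. Fractional options seem necessary to use that money. We show that this loss is unavoidable for clock auctions, but that two-option menus can avoid it. The reason is that a sealed-bid menu can depend on *how many other sellers would be at risk under a price cut*, without making them face the cut.

Our contributions are as follows.

- We construct a deterministic two-option mechanism within an additive $O(n^{-1+\varepsilon})$ of the best divisible or randomized mechanism. Sellers may be heterogeneous, and the valuation may be additive or a concave function of an additive one. The posted-price guarantee of [5] for additive values gives $O(\sqrt n)$ in this regime.
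- We determine the optimal value for identical sellers up to $o(1)$. With unit values and uniform costs it is $\sqrt{nB}-\frac18(1-\sqrt{B/n})+o(1)$.
- We prove that every clock auction loses $\Omega(1)$ when values are bounded below, and we give a three-seller mechanism that beats the synchronous clock.

## 2 Related Work

**Bayesian Budget-Feasible Mechanisms.** Ensthaler and Giebe [3] solved the additive problem with a budget in expectation. Balkanski and Hartline [5] obtained a $1-O(1/\sqrt k)$ approximation under a hard budget when all prices are at most $B/k$; see also Eden et al. [7]. Our first stage uses the virtual-cost prices of [3, 5] in a descending clock, as in [4, 6].

The closest work is that of Jarman and Meisner [6], who study deterministic mechanisms under ex-post constraints, with objective value minus payments. For symmetric sellers they identify the synchronous clock as optimal, and [7] describes this as a full characterization. Proposition 5 shows that this conclusion does not hold over all deterministic mechanisms as defined in Section 3. We have not traced the discrepancy to a particular step or restriction in [6].

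**Divisible Items and Clock Auctions.** Worst-case guarantees for divisible items appear in [8, 9, 10]. Anari et al. [8] round divisible mechanisms in large markets, but the rounding is randomized and truthful only in expectation. Clock auctions have strong incentive properties [11] and achieve constant worst-case ratios [12]. We compare them with the Bayesian optimum.

**Hat Guessing.** Aggarwal et al. [13] observed that bid-independent pricing is a hat-guessing problem and used this to derandomize auctions. Acting on a checksum of the other players' hats is a standard device in such puzzles, including Ebert's [14]. We borrow that device and combine it with a chain of compensating discounts to hit a budget exactly.

## 3 Preliminaries

A buyer with budget $B$ faces $n$ sellers. Seller $i$ has public value $v_i$ and private cost $c_i\in[0,1]$. A mechanism is a measurable map from bids to allocations $x_i\in[0,1]$ and payments $p_i\ge0$, and seller $i$ has utility $p_i-c_ix_i$. We require three properties at every profile.

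- **Individual Rationality (IR):** truthful bidding gives non-negative utility.
- **Dominant-Strategy Incentive Compatibility (DSIC):** truthful bidding maximizes each seller's utility.
- **Budget Feasibility:** $\sum_i p_i\le B$.

We write $\boldsymbol c$ for both costs and bids. A *two-option mechanism* shows seller $i$ the menu $\{(0,0),(1,t_i(\boldsymbol c_{-i}))\}$ and is therefore DSIC and IR. Unless stated otherwise, she accepts when $c_i\le t_i$.

**Assumption 1 (Regular Market).** Fix $\Lambda\ge2$ and a continuous concave function $g:[0,1]\to\mathbb R_{\ge0}$ that is $C^2$ with $g'>0$ on $(0,1]$.

1. Costs are independent, with distribution functions $F_i$ and densities $1/\Lambda\le f_i\le\Lambda$. The virtual costs $\phi_i(c)=c+F_i(c)/f_i(c)$ satisfy $(t-u)/\Lambda\le\phi_i(t)-\phi_i(u)\le\Lambda(t-u)$ for $u\le t$.
2. Values lie in $(0,1]$, and $n/\Lambda\le B\le|H|-n/\Lambda$, where $H=\{i:v_i\ge1/\Lambda\}$.
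3. The buyer's valuation is $V(\boldsymbol x)=n\,g\big(\frac1n\sum_iv_ix_i\big)$.

Additive valuations correspond to $g(y)=y$. The large-scale setting of [1, Table 4] corresponds to $g(y)=\sqrt y$ after rescaling, and it satisfies the assumption with $\Lambda=5$ with probability tending to one.

Let $\mathrm{OPT}_{\rm div}$ be the supremum of $\mathbb E[V]$ over all mechanisms with the three properties. Let $\mathrm{OPT}_{\rm ind}$ be the supremum over budget-feasible two-option mechanisms. By Jensen's inequality, $\mathrm{OPT}_{\rm div}$ also bounds randomized mechanisms that have the three properties in expectation over their own coins.

Fix $\varepsilon\in(0,1)$. Implicit constants depend only on $\Lambda$, $g$ and $\varepsilon$, and $n$ is sufficiently large in terms of these. A quantity is *negligible* if it is $n^{-\omega(1)}$.

## 4 Spending the Budget Exactly with Two-Option Menus

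Clock-and-Count has two stages. Section 4.1 lowers prices until their sum is slightly above the budget. Section 4.2 removes the excess exactly through very small discounts. Section 4.3 states the guarantees.

### 4.1 The Clock Stage

For a rate $r>0$, define prices and their total by
$$\pi_i(r)=\max\{t\in[0,1]:\phi_i(t)\le rv_i\},\qquad D(r)=\sum_i\pi_i(r)\mathbf 1[c_i\le\pi_i(r)].$$
Choose $r_0$ with $\mathbb E D(r_0)=B$. The *interior* sellers are
$$I=\{i\in H:\pi_i(r_0)\le1-1/(4\Lambda^2)\}.$$
Set $L=n^{\varepsilon/3}$, $\Delta=\sqrt L/n$ and $\alpha=1/(16\Lambda^6)$. The grid consists of the rates $r_0+j\Delta$ for integers $|j|\le\lceil n^{-1/4}/\Delta\rceil$.

Let $r^*$ be the largest grid rate with $D(r)\le B+L$, or the smallest grid rate if there is none. Define the prices, the active set and the excess by
$$\pi_i^*=\pi_i(r^*),\qquad A=\{i:c_i\le\pi_i^*\},\qquad X^*=D(r^*)-B.$$
Sellers outside $A$ lose. If $X^*\notin[L/2,L]$ or $|A\cap I|<\alpha n$, the mechanism *aborts* and offers everyone the price zero.

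### 4.2 The Counting Stage

Each active seller $j$ is now offered $\pi_j^*$ minus a discount, which is zero unless specified below. A discount $d$ reduces the total payment by the *saving*
$$\sigma_j(d)=\begin{cases}d&\text{if }c_j\le\pi_j^*-d,\\ \pi_j^*&\text{otherwise.}\end{cases}$$
We want the savings to sum to exactly $X^*$, although no discount may depend on its recipient's bid.

**Groups.** Set
$$\theta=\frac1{2(1+\Lambda^2)},\quad R=\lceil3\theta^{-13/\varepsilon}\rceil,\quad J=\Big\lfloor\frac{\log(\sqrt L/2)}{\log(1/\theta)}\Big\rfloor,\quad m=\Big\lfloor\frac{\alpha n}{JR}\Big\rfloor,\quad\delta=\frac{2L}m .$$
Thus $R$ is constant, $J=\Theta(\log n)$ and $m=\Theta(n/\log n)$.

The *elasticity* of seller $j$ is $\eta_j=\pi_j^*f_j(\pi_j^*)/F_j(\pi_j^*)\in[\Lambda^{-2},\Lambda^2]$. Take the first $J(R-1)m$ sellers of $A\cap I$ and let $\eta$ be their mean elasticity. Sort them by elasticity and deal them cyclically into $J(R-1)$ groups of size $m$. By telescoping, any two group sums of elasticities differ by at most $\Lambda^2$, so each is $m\eta+O(1)$. The next $m$ sellers of $A\cap I$ form a *reserve*.

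A seller $j\in A\cap I$ is *flagged* if $c_j>\pi_j^*-\delta$. An unflagged seller accepts every discount up to $\delta$.

**One round.** There are at most $J$ rounds, and they stop once the remaining excess is non-positive. A round starts with the remaining excess $X$ and uses $R-1$ fresh groups $G_1,\dots,G_{R-1}$. Let $k$ be the number of flagged sellers in these groups, and let $k_s$ be the number in $G_s$. The same counts with seller $j$ omitted are $k_{-j}$ and $k_{s,-j}$.

Set $z_1=X/(1+\eta)$. For $s=1,\dots,R-1$, compute
$$d_j=\min\Big\{\delta,\frac{z_s}{m-k_{s,-j}}\Big\}\ \ (j\in G_s),\qquad y_s=\sum_{j\in G_s\text{ flagged}}\sigma_j(d_j),\qquad z_{s+1}=\max\{0,X-y_s\}.\tag{1}$$
These discounts are tentative. They are applied by the following rule:
$$\text{seller }j\in G_s\text{ receives }d_j\text{ if }k_{-j}\equiv s\pmod R,\text{ and no discount otherwise.}\tag{2}$$
The realized savings are then subtracted from $X$.

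To see the idea, suppose $k\equiv s$ with $2\le s\le R-1$. Every unflagged seller sees the residue $s$, and every flagged seller sees $s-1$. So the discounted sellers are the flagged members of $G_{s-1}$, who save $y_{s-1}$, and the unflagged members of $G_s$, who save $X-y_{s-1}$ when the truncations in (1) are inactive. The total is exactly $X$. The other two residues leave a constant fraction of $X$ for the next round.

**Fallback.** If an excess $X>0$ remains after $J$ rounds, each reserve seller receives the discount $X/m$.

### 4.3 Guarantees

**Theorem 1 (Economic Guarantees).** *Clock-and-Count is a deterministic two-option mechanism, and it is DSIC, IR and budget feasible at every bid profile. Given $r_0$, its outcome is computed with $O(n\log n)$ arithmetic operations and evaluations of $\pi_i,F_i,f_i$.*

**Theorem 2 (Two Options Suffice).** *Under Assumption 1, Clock-and-Count pays exactly $B$ with probability $1-O(n^{-2})$, and its expected value is at least $\mathrm{OPT}_{\rm div}-O(n^{-1+\varepsilon})$. In particular,*
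$$0\le\mathrm{OPT}_{\rm div}-\mathrm{OPT}_{\rm ind}\le O(n^{-1+\varepsilon}).$$

Handing leftover money to a bystander would also exhaust the budget, but it would buy nothing. Here every payment is a threshold price, so it buys value in expectation.

The proof of Theorem 2 gives the budget constraint a separate Lagrange multiplier at each profile, read off from the clock stage. An active seller cannot move this multiplier while staying active. Up to a small error, a mechanism's loss then splits into its unspent budget and the squared distance of its thresholds from the clock prices. Appendices A–D contain the proofs.

## 5 Comparison with Classical Mechanisms

**The Optimal Value.** For identical sellers, the optimum with a budget in expectation is $nq$, where $q$ is the acceptance probability of the optimal posted price [3, 5]. The next theorem gives the limiting cost of making the budget hard. Its proof is in Appendix E.

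**Theorem 3 (Optimal Value).** *Let $v_i=1$, $g(y)=y$ and $B=\beta n$ for a fixed $\beta\in(0,1)$. Let costs be i.i.d. from a fixed $F$ satisfying Assumption 1(1), with $\phi\in C^1$. Define $\pi_0$ by $\pi_0F(\pi_0)=\beta$, and put $q=F(\pi_0)$. Then both $\mathrm{OPT}_{\rm div}$ and $\mathrm{OPT}_{\rm ind}$ equal*
$$nq-\frac{\pi_0^2\,q(1-q)\,\phi'(\pi_0)}{2f(\pi_0)\,\phi(\pi_0)^3}+o(1).$$
*For uniform costs this is $\sqrt{nB}-\frac18(1-\sqrt\beta)+o(1)$.*

**Clock Auctions.** A *clock auction* starts with every seller active at price 1. At each step it uses the history to choose an active seller and offer her a lower price. She exits permanently if her cost exceeds that price. After finitely many steps, the auction buys from all active sellers at their current prices, whose sum must be at most $B$.

Offering the price zero dismisses a seller almost surely, so this class includes adaptive posted pricing. The following bound is proved in Appendix F. It is uniform, so it also covers mixtures and limits of clock auctions.

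**Theorem 4 (Clocks Lose a Constant).** *Suppose Assumption 1 holds and all $v_i\ge1/\Lambda$. There is $\gamma=\gamma(\Lambda,g)>0$ such that, for all sufficiently large $n$, every clock auction has expected value at most $\mathrm{OPT}_{\rm ind}-\gamma$.*

**A Small Market.** The *synchronous clock* buys from the $k$ cheapest sellers, for the largest $k$ whose $k$-th lowest cost is at most $B/k$ [2, 4, 6].

**Proposition 5 (Three Sellers).** *Consider three sellers with unit additive values and independent uniform costs. Let $B=2-\rho$ with $0<\rho<1/3$. A budget-feasible two-option mechanism buys $\frac34\rho^2(1-3\rho)$ more items in expectation than the synchronous clock.*

*Proof.* Call a seller *low* if her cost is at most $1-\rho$, and *high* otherwise. With indices modulo 3, offer
$$t_i=\begin{cases}1-\rho&\text{if }i-1\text{ is high},\\ 1&\text{if }i-1\text{ is low and }i+1\text{ is high},\\ \max\{B/3,c_{i-1},c_{i+1}\}&\text{if both are low}.\end{cases}$$
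In the last case an indifferent seller declines. Note that $B/3\le1-\rho$.

If no seller is low, nobody accepts. If one or two are low, exactly two accept, at prices $1-\rho$ and $1$. If all costs are below $B/3$, all three accept at $B/3$. In the remaining case all are low and a most expensive seller declines. The other two almost surely accept, at prices at most $1-\rho$. The mechanism is therefore budget feasible, with value $2(1-\rho^3)+(B/3)^3$.

The synchronous clock has value
$$1+\big[3(B/2)^2-2(B/2)^3\big]+(B/3)^3=2-\tfrac34\rho^2+\tfrac14\rho^3+(B/3)^3 .$$
Subtracting proves the claim. ∎

At $B=16/9$ the gain is $1/81$. Payments lie in $[0,B]$, so the advantage persists for the objective of value minus payments whenever each item is worth more than 144.

## 6 Discussion and Future Work

In regular markets, long menus, divisibility and randomization together add only $O(n^{-1+\varepsilon})$ to the buyer's value. The loss from stranded budget comes from the clock format. This is consistent with the near-ties in [1], although an asymptotic theorem does not by itself explain experiments at that scale.

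**Limitations.** The constants, especially $R$, are large, so Clock-and-Count is not a practical proposal for small markets. It needs known, independent, smooth priors, and the analysis does not cover non-monotone valuations. We prove DSIC, but not the stronger incentive properties of clock auctions.

**Future Work.** We do not know the exact order of $\mathrm{OPT}_{\rm div}-\mathrm{OPT}_{\rm ind}$. Proposition 5 also reopens the problem of finding the exact optimum for three identical sellers.

## A Properties of the Clock Stage

Since $t\le\phi_i(t)\le\Lambda t$, we have $\min\{1,rv_i/\Lambda\}\le\pi_i(r)\le r$. Each $\pi_i$ is non-decreasing and $\Lambda$-Lipschitz. Hence $r_0$ exists and $r_0\ge B/n\ge1/\Lambda$.

The inequality $1-tF_i(t)\le2\Lambda(1-t)$ gives
$$\sum_{i\in H}(1-\pi_i(r_0))\ge\frac{|H|-B}{2\Lambda}\ge\frac n{2\Lambda^2}.$$
Therefore $|I|\ge n/(4\Lambda^2)$. Any $i\in I$ has $r_0v_i=\phi_i(\pi_i(r_0))\le\Lambda$, so $r_0\le\Lambda^2$.

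Put $a=1/(2\Lambda^3)$. The grid has width $o(1)$, so for grid rates $r\le r'$,
$$\pi_i(r)\ge a\ \ (i\in H),\qquad\phi_i(\pi_i(r))=rv_i\ \text{ and }\ \pi_i(r')-\pi_i(r)\ge\frac{r'-r}{\Lambda^2}\ \ (i\in I).\tag{3}$$

Write $r_i=r^*(0,\boldsymbol c_{-i})$, $\tau_i=\pi_i(r_i)$ and $Y^*=\sum_{i\in A}v_i$.

**Lemma 1 (Active Sellers Do Not Move the Clock).** *Seller $i$ is active if and only if $c_i\le\tau_i$. In that case $(r^*,A)$ is the same at $\boldsymbol c$ and at $(0,\boldsymbol c_{-i})$. Given $(r^*,A)$, the active costs are independent, and $c_i$ has law $F_i$ conditioned on $[0,\pi_i^*]$.*

*Proof.* Moving an active seller's cost within $[0,\pi_i^*]$ leaves $D(r)$ unchanged for all $r\ge r^*$, so it preserves $(r^*,A)$. Applying this at $\boldsymbol c$ and at $(0,\boldsymbol c_{-i})$, where $i$ is always active, proves the first two claims. It also shows that the event $\{(r^*,A)=(r,S)\}$ is the product of $\prod_{i\in S}[0,\pi_i(r)]$ with a set of cost profiles of the other sellers. This proves the last claim. ∎

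**Lemma 2 (Typical Profiles).** *There is an event $\mathcal E$, whose complement has negligible probability, on which the following hold for all $i$.*

1. *The mechanism aborts neither at $\boldsymbol c$ nor at $(0,\boldsymbol c_{-i})$, and $Y^*\ge\alpha n/\Lambda$.*
2. *$|r^*-r_i|\le\Delta$ and $|Y^*(\boldsymbol c)-Y^*(0,\boldsymbol c_{-i})|=O(\sqrt L)$.*

*Proof.* Let $\mathcal E$ be the event that:

- $D\le B$ at the lowest grid rate and $D>B+L$ at the highest;
- at least $\alpha n$ sellers of $I$ have cost at most $a$;
- for any two consecutive grid rates, at most $2\Lambda^2\sqrt L$ sellers accept the higher price and reject the lower one.

By (3), $\mathbb ED$ is $B-\Omega(n^{3/4})$ at the lowest rate and $B+\Omega(n^{3/4})$ at the highest. The second count has mean at least $|I|a/\Lambda\ge2\alpha n$. Each count in the third condition has mean at most $n\Lambda^2\Delta=\Lambda^2\sqrt L$. Hoeffding and Chernoff bounds, with a union bound, show that $\mathbb P(\mathcal E^c)$ is negligible.

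On $\mathcal E$, consecutive values of $D$ differ by at least $\alpha n\Delta/\Lambda^2>1$ and at most $n\Lambda\Delta+2\Lambda^2\sqrt L=O(\sqrt L)$. Hence $L-O(\sqrt L)\le X^*\le L$. Also $|A\cap I|\ge\alpha n$. Setting $c_i=0$ preserves the last two conditions and raises each $D(r)$ by an amount in $[0,1]$, so the same conclusions hold at $(0,\boldsymbol c_{-i})$. This proves part 1.

Since consecutive values of $D$ differ by more than 1, setting $c_i=0$ lowers $r^*$ by at most one grid step. The third condition then gives part 2. ∎

## B Economic Guarantees

*Proof of Theorem 1.* The decision to abort and the groups depend on the bids only through $(r^*,A)$. Fix this pair and a seller $j\in G_s$ in some round. The excess $X$ depends only on bids from earlier rounds. The quota $z_s$ depends in addition only on bids in $G_1,\dots,G_{s-1}$. The counts $k_{-j}$ and $k_{s,-j}$ omit $j$. So her discount does not depend on $c_j$. The same is true of the reserve.

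Define $t_i(\boldsymbol c_{-i})$ as seller $i$'s final price at $(0,\boldsymbol c_{-i})$. By Lemma 1, an active seller faces exactly this price at $\boldsymbol c$, and an inactive seller has $c_i>\tau_i\ge t_i$. The outcome is therefore that of the two-option menus with prices $t_i$, which gives DSIC and IR.

An abort pays nothing. Otherwise the total payment is $B+X^*$ minus the total savings. All savings are non-negative. If the fallback is reached with excess $X$, then $X/m\le\delta\le a\le\pi_j^*$, so each reserve seller saves at least $X/m$. The payment is thus at most $B$.

Finally, $D$ is monotone, so binary search finds $r^*$ with $O(\log n)$ evaluations of $D$. Forming the groups takes one sort, and all rounds together take $O(n)$ operations. ∎

## C Exact Spending

Condition on a pair $(r^*,A)$ at which the mechanism does not abort.

**Lemma 3 (One Round).** *Condition also on the costs used in earlier rounds, and suppose that a round starts with $X\in[\sqrt L,L]$. Then $\mathbb P(k\bmod R\in\{0,1\})\le3/R$. Except with negligible probability, the round ends with excess in $[\theta X,X]$ if $k\bmod R\in\{0,1\}$, and with excess exactly $0$ otherwise.*

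*Proof.* By Lemma 1, the flags are independent, with probabilities $q_j=\Theta(\delta)$. For an $R$-th root of unity $\zeta\ne1$,
$$|\mathbb E\zeta^k|^2=\prod_j\big(1-2q_j(1-q_j)(1-\operatorname{Re}\zeta)\big)\le e^{-\Omega(L)}.$$
By Fourier inversion, each residue has probability $1/R+o(1)$. This proves the first claim. Since $m\delta=2L$, there is also a constant $C$ such that all $k_s\le CL$, except with negligible probability.

The density $f_j(t)=F_j(t)/(\phi_j(t)-t)$ is Lipschitz on $[a/2,1]$, because the denominator is Lipschitz and bounded below there. For $0\le d\le\delta$, the variable
$$Z_s(d)=\sum_{j\in G_s}\pi_j^*\mathbf 1[c_j>\pi_j^*-d]$$
therefore has mean $\sum_{j\in G_s}(\eta_jd+O(d^2))=m\eta d+O(1)$. Here we used $m\delta^2=4L^2/m=o(1)$.

Condition further on the costs in $G_1,\dots,G_{s-1}$, which fixes $z_s\in[0,X]$. Put $d^-=z_s/m$ and $d^+=z_s/(m-CL)$. Then $d^+\le\delta$ and $md^\pm=z_s+O(1)$. If $k_s\le CL$, the cap $\delta$ in (1) is inactive, every $d_j$ with $j\in G_s$ lies in $[d^-,d^+]$, and
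$$Z_s(d^-)\le y_s\le Z_s(d^+)+CL\delta=Z_s(d^+)+O(1).$$
Each $Z_s(d^\pm)$ is a sum of independent $[0,1]$-valued variables with mean $\eta z_s+O(1)=O(X)$. By Bernstein's inequality, it deviates from its mean by more than $X^{2/3}$ with probability $e^{-\Omega(X^{1/3})}$. Thus, outside a negligible event, $k_s\le CL$ and $|y_s-\eta z_s|\le2X^{2/3}$ for all $s$.

Assume these bounds. Since $z_1=X-\eta z_1$,
$$|z_{s+1}-z_1|\le|y_s-\eta z_1|\le\eta|z_s-z_1|+2X^{2/3}.$$
As $R$ is constant, $z_s=z_1+O(X^{2/3})$ and $X-y_s=z_1+O(X^{2/3})$ for all $s$. Both $z_1$ and $\eta z_1$ are at least $2\theta X$. In particular, $z_{s+1}=X-y_s\ge\theta X$.

If the $m-k_s$ unflagged members of $G_s$ receive their discounts, all of them accept, and together they save exactly $z_s$. Rule (2) now gives three cases.

- If $k\equiv s$ with $2\le s\le R-1$, the savings are $z_s+y_{s-1}=X$.
- If $k\equiv1$, the savings are $z_1$, which leaves $\eta z_1\in[\theta X,X]$.
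- If $k\equiv0$, the savings are $y_{R-1}$, which leaves $X-y_{R-1}\in[\theta X,X]$. ∎

**Lemma 4 (Exact Spending).** *Clock-and-Count pays exactly $B$ with probability $1-O(n^{-2})$.*

*Proof.* An abort has negligible probability. Otherwise $X^*\in[L/2,L]$, and $\theta^JL/2\ge\sqrt L$. So, outside a negligible event, Lemma 3 applies to every round until the excess is zero. The probability that all $J$ rounds fail is at most $(3/R)^J$ plus a negligible term. Since $\theta^J=O(n^{-\varepsilon/6})$, we have $(3/R)^J\le\theta^{13J/\varepsilon}=O(n^{-13/6})$. ∎

## D Near-Optimality

Using the clock stage alone, define
$$w=g'\big(\max\{Y^*/n,\alpha/\Lambda\}\big),\qquad\lambda=w/r^*,\qquad U=\mathbb E\big[n\,g(Y^*/n)-\lambda X^*\big].$$
Both $w$ and $\lambda$ lie between positive constants at every profile. Let $w_i$ and $\lambda_i=w_i/r_i$ be their values at $(0,\boldsymbol c_{-i})$. By Lemma 1, $(w,\lambda)=(w_i,\lambda_i)$ whenever $c_i\le\tau_i$. By Lemma 2,
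$$|w-w_i|+|\lambda-\lambda_i|=O(\sqrt L/n)\quad\text{on }\mathcal E.\tag{4}$$

Consider any DSIC, IR and budget-feasible mechanism. Put $Y=\sum_iv_ix_i$ and $\ell=B-\sum_ip_i\ge0$. By Myerson's lemma [15] and IR, $x_i$ is non-increasing in $c_i$ and
$$p_i\ge c_ix_i+\int_{c_i}^1x_i(u,\boldsymbol c_{-i})\,du .$$
Let $\xi$ be an independent uniform variable on $[0,1]$, and let $T_i$ be the length of the interval $\{u:x_i(u,\boldsymbol c_{-i})>\xi\}$. For each $\boldsymbol c_{-i}$ and almost every $c_i$,
$$x_i=\mathbb P_\xi(c_i\le T_i),\qquad p_i\ge\mathbb E_\xi\big[T_i\mathbf 1[c_i\le T_i]\big].\tag{5}$$
For a two-option mechanism with prices in $[0,1]$, we have $T_i=t_i$ and equality holds.

**Lemma 5 (Upper Bound).** *There is a constant $b=b(\Lambda,g)>0$ such that every such mechanism satisfies*
$$\mathbb E[V]\le U-\mathbb E[\lambda\ell]-b\sum_i\mathbb E(T_i-\tau_i)^2+O(L/n).$$

*Proof.* At every profile,
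$$w(Y-Y^*)+\lambda X^*+\lambda\ell=\sum_i\Big[wv_ix_i-\lambda p_i-(wv_i-\lambda\pi_i^*)\mathbf 1[i\in A]\Big].$$
Fix $\boldsymbol c_{-i}$ and define
$$h_i(t)=\int_0^t(wv_i-\lambda t)f_i(u)\,du-(w_iv_i-\lambda_i\tau_i)F_i(\tau_i),$$
where $w$ and $\lambda$ are evaluated at $(u,\boldsymbol c_{-i})$. Lemma 1 and (5) give
$$\mathbb E\big[w(Y-Y^*)+\lambda X^*+\lambda\ell\big]\le\sum_i\mathbb E\,h_i(T_i),\tag{6}$$
with equality whenever (5) is an equality.

Let $h_i^0$ be $h_i$ with $(w,\lambda)$ replaced by $(w_i,\lambda_i)$. Since $(uF_i(u))'=\phi_i(u)f_i(u)$,
$$h_i^0(t)=\lambda_i\int_{\tau_i}^t\big(r_iv_i-\phi_i(u)\big)f_i(u)\,du.\tag{7}$$
Either $\phi_i(\tau_i)=r_iv_i$, or else $\tau_i=1$ and $\phi_i(1)\le r_iv_i$. In both cases
$$h_i^0(t)\le-\frac{\lambda_i(t-\tau_i)^2}{2\Lambda^2}\le-2b(t-\tau_i)^2$$
for a suitable constant $b$.

The integrands of $h_i$ and $h_i^0$ agree for $u\le\tau_i$. Hence $h_i(t)=h_i^0(t)$ for $t\le\tau_i$. For general $t$, (4) gives
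$$\begin{aligned}h_i(t)&\le-2b(t-\tau_i)^2+O(\sqrt L/n)\,|t-\tau_i|+O\big(\mathbb P(\mathcal E^c\mid\boldsymbol c_{-i})\big)\\&\le-b(t-\tau_i)^2+O(L/n^2)+O\big(\mathbb P(\mathcal E^c\mid\boldsymbol c_{-i})\big).\end{aligned}$$
On $\mathcal E$ we have $w=g'(Y^*/n)$, so concavity gives $V\le n\,g(Y^*/n)+w(Y-Y^*)$. Off $\mathcal E$ both sides are $O(n)$, so that event contributes a negligible amount. Taking expectations and applying (6) proves the lemma. ∎

*Proof of Theorem 2.* Lemma 4 gives the claim on spending, and Lemma 5 gives $\mathrm{OPT}_{\rm div}\le U+O(L/n)$. It remains to bound the value of Clock-and-Count from below.

For this mechanism (6) is an equality. Also $t_i\le\tau_i$, so $h_i(t_i)=h_i^0(t_i)$. By Lemma 2, an abort at $(0,\boldsymbol c_{-i})$ has negligible probability. Without such an abort, $t_i=\tau_i$ for $i\notin I$. For $i\in I$ we have $\tau_i-t_i\le\delta$ and $\phi_i(\tau_i)=r_iv_i$. So (7) gives $\mathbb E\,h_i(t_i)\ge-O(\delta^2)$ for every $i$. By Lemma 4 and $\ell\le n$, we have $\mathbb E[\lambda\ell]=O(1/n)$. Therefore
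$$\mathbb E\big[n\,g(Y^*/n)+w(Y-Y^*)\big]\ge U-O(n\delta^2+1/n).$$

For $y^*\in[\alpha/\Lambda,1]$ and $y\in[0,1]$,
$$g(y)\ge g(y^*)+g'(y^*)(y-y^*)-O\big((y-y^*)^2\big).$$
This follows from Taylor's theorem if $y\ge\alpha/(2\Lambda)$, and from boundedness otherwise.

On $\mathcal E$, the difference $Y^*-Y$ is non-negative and at most the number of flagged sellers. Given $(r^*,A)$, that number is a sum of independent indicators with mean $O(n\delta)$. Since $n\delta\ge1$, its second moment is $O(n^2\delta^2)$. Hence $\mathbb E(Y-Y^*)^2/n=O(n\delta^2)$, and
$$\mathbb E[V]\ge U-O(n\delta^2)=U-O\big(L^2\log^2n/n\big)\ge U-O(n^{-1+\varepsilon}).\qquad∎$$

The proof also shows that
$$\mathrm{OPT}_{\rm div}=U+O(n^{-1+\varepsilon}),\qquad\mathrm{OPT}_{\rm ind}=U+O(n^{-1+\varepsilon}).\tag{8}$$

## E The Optimal Value

*Proof of Theorem 3.* Assumption 1 holds for a large enough fixed $\Lambda$, so by (8) it suffices to evaluate $U$. All sellers face a common price $\pi^*$ with $\phi(\pi^*)=r^*$. Writing $N=|A|$, we have $X^*=N\pi^*-B$ and $U=\mathbb E[N-X^*/r^*]$.

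Let $M(r)=\#\{i:c_i\le\pi(r)\}/F(\pi(r))$. As $r$ descends the grid, $M(r)$ is a martingale with mean $n$, and $r^*$ is a stopping time. Uniformly on the grid,
$$\operatorname{Var}M(r)=n\,\frac{1-F(\pi(r))}{F(\pi(r))}=n\Big(\frac{1-q}q+o(1)\Big).$$
Put $M=M(r^*)$. Optional stopping gives $\mathbb EM=n$. Applied to the submartingale $(M(r)-n)^2$, it places $\mathbb E(M-n)^2$ between the variances at the two ends of the grid. So $\mathbb E(M-n)^2=n\big((1-q)/q+o(1)\big)$. By Hoeffding's inequality at each grid rate and Lemma 2, we have $|M-n|\le n^{2/3}$ and $0\le X^*\le L$ outside a negligible event.

Define $Q$ by $Q(tF(t))=F(t)$. At the point $tF(t)$,
$$Q'=\frac1{\phi(t)},\qquad Q''=-\frac{\phi'(t)}{f(t)\phi(t)^3}.$$
Let $\Phi(u)=uQ(B/u)$. Since $(B+X^*)/M=\pi^*F(\pi^*)$, expanding $Q$ at this point gives
$$\Phi(M)=N-X^*/r^*+O(L^2/n)$$
outside the negligible event. Moreover, $\Phi(n)=nq$ and $\Phi'(n)=O(1)$. For $|u-n|\le n^{2/3}$,
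$$\Phi''(u)=B^2Q''(B/u)/u^3=\big(\beta^2Q''(\beta)+o(1)\big)/n.$$
Expanding $\Phi$ at $n$ and taking expectations yields
$$U=nq+\frac{\beta^2Q''(\beta)}2\cdot\frac{1-q}q+o(1).$$
Substituting $\beta=\pi_0q$ gives the formula. For uniform costs, $\pi_0=q=\sqrt\beta$ and $\phi(t)=2t$. ∎

## F Lower Bound for Clock Auctions

*Proof of Theorem 4.* Since $H=[n]$, (3) gives $\tau_i\ge a$ for every $i$. Fix a clock auction. Let $\mathcal B$ be the event that it offers some seller a price below $a/2$, or ends with $\ell\ge a/4$.

Suppose seller $i$ is offered $t<a/2$. With $\boldsymbol c_{-i}$ fixed and any cost above $t$, she would exit at that offer or earlier, because the history is unchanged until her first rejection. So $T_i\le a/2$. On $\mathcal B$, therefore, $\lambda\ell+b\sum_i(T_i-\tau_i)^2$ is at least a positive constant. By Lemma 5 and (8), it suffices to bound $\mathbb P(\mathcal B)$ below by a positive constant.

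For the analysis, carry out each offer by lowering the seller's price at unit speed until it reaches the offered price or she exits. This does not change the outcome. Given the history, active costs are independent and conditioned to lie below the current prices. So a seller whose price is passing through $t\ge a/2$ exits at rate
$$f_i(t)/F_i(t)\in[1/\Lambda,\ 2\Lambda^2/a].$$

Let $S$ be the sum of the active prices minus $B$. It starts at $n-B>2$, falls at unit speed, and drops by the seller's current price at each exit. It ends at $-\ell\le0$. Drops have size at most 1, so at the first moment when $S\le2$, it has a value $S_0\in[1,2]$.

Condition on the history up to that moment. If a price below $a/2$ has already been offered, then $\mathcal B$ holds. Otherwise, consider the continuation in which nobody exits. It is deterministic, and it lasts at least $S_0$ time units, because the auction cannot stop while $S>0$. There are two cases.

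1. This continuation offers a price below $a/2$ within $S_0$ time units. That offer is reached without an exit with probability at least $e^{-4\Lambda^2/a}$.
2. It makes no such offer. With probability at least $e^{-4\Lambda^2/a}(1-e^{-a/(4\Lambda)})$, the first exit then occurs while $0\le S\le a/4$. That exit lowers $S$ by at least $a/2$, so $\ell\ge a/4$.

In all cases $\mathbb P(\mathcal B)\ge e^{-4\Lambda^2/a}(1-e^{-a/(4\Lambda)})>0$. ∎
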